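# Exact step size bounds for the modified inertial Mann's algorithm on the real line and, for inertia below 5/8, for mappings of gradient type

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the modified inertial Mann's algorithm for a $k$-strict pseudo-contractive mapping $T$ with a fixed point. The inertial parameters vary arbitrarily in $[0,\theta]$, the step sizes vary arbitrarily in $[0,\tau]$ with divergent sum, and the direction parameters are summable. When $I-T$ is a gradient and $0<\theta<5/8$, we prove that weak convergence is guaranteed if and only if $\tau<(1-k)(1-\theta)$. In particular, for the inertial gradient method on $L$-smooth convex functions, with arbitrary nonsummable steps at most $1/L$, the exact inertia bound is $1/2$. The classical fixed point bound is $1/3$. On the real line we find the exact step size bound for every $\theta\in(0,1)$. It equals $(1-k)(1-\theta)$ precisely when $\theta\le1/\sqrt2$. A periodic orbit in $\mathbb R^7$ shows that mappings of gradient type fall below this bound for some $\theta<1/\sqrt2$. We also give a scalar counterexample to the weak convergence theorem of Baiya and Ungchittrakool as stated.

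*2010 Mathematics Subject Classification.* 47H09, 47J25, 90C25.

*Key words and phrases.* $k$-strict pseudo-contractive mapping, modified inertial Mann's algorithm, variable step size, sharp bound, weak convergence.

## 1. INTRODUCTION

Let $H\ne\{0\}$ be a real Hilbert space and let $0\le k<1$. Following Browder and Petryshyn [6], we call $T:H\to H$ *$k$-strict pseudo-contractive* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y\in H. \tag{1.1}$$

We always assume that the fixed point set $\mathrm{Fix}(T)$ is nonempty. We say that $T$ is *of gradient type* if $I-T$ is the gradient of a real function. This class contains proximal mappings, gradient descent mappings of smooth convex functions, and all strict pseudo-contractions of $\mathbb R$.

In 2001, Alvarez and Attouch [1] proved weak convergence of the inertial proximal method for nondecreasing inertial parameters bounded by a number less than $1/3$. In 2007, Marino and Xu [14] treated Mann's algorithm for $k$-strict pseudo-contractions, with step sizes below $1-k$. Inertial versions of Mann's algorithm were then studied by Maingé [12] and by Boţ, Csetnek and Hendrich [5].

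In 2018, Dong, Yuan, Cho and Rassias [7] proposed the modified inertial Mann's algorithm for nonexpansive mappings. Given $\lambda>0$ and $x_0,x_1,d_1\in H$, it can be written as

$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ d_{n+1}=\frac1\lambda(Tw_n-w_n)+\beta_nd_n,\\ x_{n+1}=w_n+\tau_n\lambda d_{n+1},\qquad n\ge1.\end{cases} \tag{1.2}$$

Later, Baiya and Ungchittrakool [3, Theorem 3.1] stated weak convergence of (1.2) for $k$-strict pseudo-contractions. In their notation, $\tau_n=1-\mu\gamma_n$. They require nondecreasing $\theta_n$, bounded $\{w_n\}$, summable $\beta_n$, $\tau_n<1-k$, and a condition (D1) that does not involve $k$. The steps may otherwise vary freely. Example 5.1 below shows that these hypotheses are insufficient even on $\mathbb R$. Both test mappings of [3] act coordinatewise and are of gradient type. This leads us to ask for the true step size bound for such mappings.

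Since $kI+(1-k)T$ is nonexpansive, results for nonexpansive mappings give a valid bound. For constant parameters and $\beta_n=0$, the conditions of Attouch and Cabot [2] and of Maulén, Fierro and Peypouquet [15] become

$$\tau<(1-k)\frac{(1-\theta)^2}{1-\theta+2\theta^2}. \tag{1.3}$$

For convex minimization, more inertia is allowed if the steps are monotone, as in Johnstone and Moulin [11], or if the inertia is tied to ratios of consecutive steps, as in Scheinberg, Goldfarb and Bai [16]. We know of no earlier improvement of (1.3) for freely varying steps.

We assume only the following, for given $\theta\in(0,1)$ and $\tau>0$:

(C1) $0\le\theta_n\le\theta$;

(C2) $0\le\tau_n\le\tau$ and $\sum\tau_n=\infty$;

(C3) $\beta_n\ge0$ and $\sum\beta_n<\infty$.

In particular, the parameters may be chosen adaptively. We call $(\theta,\tau)$ *safe* for a class of $k$-strict pseudo-contractions if (1.2) converges weakly to a fixed point for every mapping in the class, all initial data, and all parameters satisfying (C1)–(C3).

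For mappings of gradient type and $\theta<5/8$, we prove that $(\theta,\tau)$ is safe exactly when $\tau<(1-k)(1-\theta)$ (Theorem 3.1 and Corollary 4.3). At $\theta=1/2$, this is twice the bound (1.3). For mappings of $\mathbb R$, we determine all safe pairs (Theorem 4.2). Example 5.3 shows that the answers for these two classes differ at $\theta=1/\sqrt2$.

The main tool is a nonsmooth convex Lyapunov function that serves all permitted parameters at once. Several other ingredients are known. The auxiliary point $x_n+\frac{\theta}{1-\theta}(x_n-x_{n-1})$, and a step bound of the same form as ours, appear in the analysis of the heavy-ball method with constant parameters [8]. Section 4 uses worst-case switching and invariant polytope norms from the theory of switched systems; see [10, 13]. Constructing cycles by convex interpolation follows the approach of [9].

## 2. PRELIMINARIES

Throughout, $G=\frac{1-k}{2}(I-T)$. Expanding (1.1) shows that it is equivalent to

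$$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2\quad\text{for all }x,y\in H. \tag{2.1}$$

Algorithm (1.2) gives

$$x_{n+1}=w_n-s_nGw_n+\xi_n,\qquad s_n=\frac{2\tau_n}{1-k},\quad \xi_n=\lambda\tau_n\beta_nd_n. \tag{2.2}$$

We write $[t]_+=\max\{t,0\}$. The letter $C$ denotes constants independent of $n$.

**Lemma 2.1** (Moreau; see [4]). *A function $f:H\to\mathbb R$ is convex with nonexpansive gradient if and only if*
$$f(x)=\min_y\{\phi(y)+\tfrac12\|x-y\|^2\}$$
*for a proper lower semicontinuous convex function $\phi$. In this case $\nabla f$ satisfies (2.1), $\inf f=\inf\phi$, and $g=\nabla f(x)$ if and only if $g\in\partial\phi(x-g)$. The minimum is attained at $y=x-\nabla f(x)$.*

**Lemma 2.2** (Opial; see [4]). *Let $F\subset H$ be nonempty. If $\lim\|x_n-q\|$ exists for each $q\in F$ and all weak sequential cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

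Fix $\Theta\in[\theta,1)$. For $h\ge0$, define a mapping of $H\times H$ by

$$S_h(x,b)=\big(w-(1-\Theta)hGw,\ \Theta(b-hGw)\big),\qquad w=x+(1-\Theta)b.$$

Set

$$h_n=\frac{s_n}{1-\Theta},\quad \hat b_n=\frac{\Theta}{1-\Theta}(x_n-x_{n-1}),\quad b_n=\frac{\theta_n}{\Theta}\hat b_n,\quad \hat p_n=(x_n,\hat b_n),\quad p_n=(x_n,b_n).$$

Then $w_n=x_n+(1-\Theta)b_n$, and (2.2) becomes

$$\hat p_{n+1}=S_{h_n}p_n+\Big(\xi_n,\frac{\Theta}{1-\Theta}\xi_n\Big). \tag{2.3}$$

The next lemma reduces arbitrary parameter sequences to three inequalities.

**Lemma 2.3.** *Assume (C1)–(C3), and let $h>0$ satisfy $h_n\le h$ for all $n$. Let $V:H\times H\to[0,\infty)$ be convex and suppose that, for all $x,b\in H$:*

(V1) *$\sqrt V$ is Lipschitz continuous and $\|Gx\|+\|b\|\le C\sqrt{V(x,b)}$;*

(V2) *$V(x,0)\le V(x,b)$ and $V(x+b,0)\le V(x,b)$;*

(V3) *$V(S_h(x,b))\le V(x,b)$.*

*Then $\{d_n\}$ is bounded, $\sum\|\xi_n\|<\infty$, and $\lim V(p_n)$ exists. Moreover, with $\alpha_n=(1-\Theta)(1-h_n/h)$,*

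$$V(p_{n+1})\le V(\hat p_{n+1})\le V(p_n)-\alpha_n\big[V(p_n)-V(x_n+b_n,0)\big]+C\beta_n. \tag{2.4}$$

*Proof.* The point $p_{n+1}$ lies between $(x_{n+1},0)$ and $\hat p_{n+1}$. Convexity and (V2) give the first inequality in (2.4).

The point $S_tp$ is affine in $t$, and $S_0(x,b)=\Theta(x,b)+(1-\Theta)(x+b,0)$. With $t_n=h_n/h$, we therefore have the convex combination

$$S_{h_n}p_n=\alpha_n(x_n+b_n,0)+\Theta(1-t_n)p_n+t_nS_hp_n. \tag{2.5}$$

By (V2) and (V3),

$$V(S_{h_n}p_n)\le V(p_n)-\alpha_n\big[V(p_n)-V(x_n+b_n,0)\big]\le V(p_n). \tag{2.6}$$

Let $M_n=\max\{1,\sqrt{V(p_1)},\dots,\sqrt{V(p_n)}\}$. Since $\|Gw_n\|\le\|Gx_n\|+\|b_n\|$, condition (V1) gives $\|d_{n+1}\|\le CM_n+\beta_n\|d_n\|$. As $M_n$ is nondecreasing and $\beta_n\le1/2$ eventually, induction yields $\|d_n\|\le CM_n$. Hence $\|\xi_n\|\le C\beta_nM_n$.

By (2.3), (2.6) and the Lipschitz continuity of $\sqrt V$, we get $M_{n+1}\le(1+C\beta_n)M_n$. Thus $\{M_n\}$ and $\{d_n\}$ are bounded, and $\|\xi_n\|\le C\beta_n$. Now (2.3) and (2.6) imply (2.4). In particular, $V(p_{n+1})\le V(p_n)+C\beta_n$, so $V(p_n)$ converges. $\square$

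## 3. THE MODIFIED INERTIAL MANN'S ALGORITHM FOR MAPPINGS OF GRADIENT TYPE

In this section we prove weak convergence without any boundedness hypothesis. If $T$ is of gradient type, then $G=\nabla f$, where $f$ is convex by (2.1). The minimizers of $f$ are the fixed points of $T$. We normalize $f$ so that $\min f=0$.

**Theorem 3.1.** *Let $T:H\to H$ be a $k$-strict pseudo-contractive mapping of gradient type with $\mathrm{Fix}(T)\ne\emptyset$. Assume (C1)–(C3), with*
$$\theta<\tfrac58\qquad\text{and}\qquad\tau<(1-k)(1-\theta).$$
*Then the sequences generated by (1.2) have the following properties:*

1. *$\{d_n\}$ is bounded;*
2. *$\sum\|x_{n+1}-x_n\|^2<\infty$;*
3. *$\{x_n\}$ converges weakly to a fixed point of $T$;*
4. *if $\beta_n\equiv0$, then $f(x_n)$ and $\|x_n-Tx_n\|^2$ are $o\big(1/\sum_{j\le n}\tau_j\big)$.*

*Proof.* Choose $\Theta\in(\theta,5/8]$ with $\tau\le(1-k)(1-\Theta)$. Then $h_n\le2$. We construct a function $V$ satisfying the hypotheses of Lemma 2.3 with $h=2$.

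For $\nu\in[-\frac14,1]$, put

$$\begin{aligned}E_\nu(r,b)&=\tfrac12\|r\|^2+\nu\langle r,b\rangle+\tfrac{3+2\nu}{10}\|b\|^2\\&=\tfrac12\|r+\nu b\|^2+\tfrac12(1-\nu)\big(\nu+\tfrac35\big)\|b\|^2.\end{aligned}$$

These quadratic forms are nonnegative and depend affinely on $\nu$. Hence
$$E:=\max_\nu E_\nu=\max\{E_1,E_{-1/4}\}$$
is convex, and $\sqrt E$ is a continuous seminorm. Since $\nu+\frac35\ge\frac7{20}$, we have

$$E(r,b)\ge\tfrac12\|r+\nu b\|^2+\tfrac7{40}(1-\nu)\|b\|^2\qquad\big(-\tfrac14\le\nu\le1\big). \tag{3.1}$$

Let $\phi\ge0$ be given by Lemma 2.1, and define

$$V(x,b)=\inf_{y\in H}\{\phi(y)+E(x-y,b)\}.$$

This is a partial infimum of a jointly convex function, so it is convex. The functions $(\phi(y)+E(x-y,b))^{1/2}$ with $\phi(y)<\infty$ have a common Lipschitz constant in $(x,b)$. Hence $\sqrt V$ is Lipschitz. Using $E_0$ and $E_1$, we get

$$V(x,0)=f(x),\qquad V(x,b)\ge f(x)+\tfrac3{10}\|b\|^2,\qquad V(x,b)\ge f(x+b). \tag{3.2}$$

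Also, $f(x)=\phi(x-Gx)+\frac12\|Gx\|^2\ge\frac12\|Gx\|^2$. This proves (V1) and (V2).

To prove (V3), let $w=x+(1-\Theta)b$, $g=Gw$, $(x',b')=S_2(x,b)$ and $y'=w-g$. Then
$$r':=x'-y'=(2\Theta-1)g,\qquad b'=\Theta(b-2g).$$
Take any $y\in H$ and set $r=x-y$. Since $g\in\partial\phi(y')$,
$$\phi(y')\le\phi(y)+D,\qquad D:=\langle g,y'-y\rangle=\langle g,r+(1-\Theta)b\rangle-\|g\|^2.$$
It suffices to show that $E_\nu(r',b')+D\le E(r,b)$ for $\nu=1$ and $\nu=-\frac14$. Put
$$\nu_1=1-2\Theta,\qquad \nu_2=1-\tfrac34\Theta-\tfrac32\Theta^2.$$
Both numbers lie in $[-\frac14,1]$, because $\Theta\le\frac58$. Expansion gives

$$\begin{aligned}E_1(r',b')+D&=\langle g,r+\nu_1b\rangle-\tfrac12\|g\|^2+\tfrac12\Theta^2\|b\|^2\\&\le\tfrac12\|r+\nu_1b\|^2+\tfrac12\Theta^2\|b\|^2\end{aligned}$$

and, since $5\Theta-8\Theta^2\ge0$,

$$\begin{aligned}E_{-1/4}(r',b')+D&=\langle g,r+\nu_2b\rangle-\tfrac12(1+5\Theta-8\Theta^2)\|g\|^2+\tfrac14\Theta^2\|b\|^2\\&\le\tfrac12\|r+\nu_2b\|^2+\tfrac14\Theta^2\|b\|^2.\end{aligned}$$

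Furthermore,
$$\tfrac7{40}(1-\nu_1)=\tfrac7{20}\Theta\ge\tfrac12\Theta^2,\qquad \tfrac7{40}(1-\nu_2)\ge\tfrac{21}{80}\Theta^2\ge\tfrac14\Theta^2.$$
By (3.1), both expressions are at most $E(r,b)$. Thus $V(x',b')\le\phi(y)+E(x-y,b)$. Taking the infimum over $y$ proves (V3).

**1.** This now follows from Lemma 2.3, which also gives $\sum\|\xi_n\|<\infty$.

**2.** By convexity and (3.2),
$$V(p_n)\le\frac{\theta_n}\Theta V(\hat p_n)+\Big(1-\frac{\theta_n}\Theta\Big)f(x_n)\le V(\hat p_n)-\frac3{10}\Big(1-\frac\theta\Theta\Big)\|\hat b_n\|^2.$$
Combining this with (2.4) and summing, we obtain $\sum\|\hat b_n\|^2<\infty$. This proves part 2.

**3.** Let $q\in\mathrm{Fix}(T)$ and $\Psi_n=\|x_n-q\|^2$. The number $\langle Gw_n,w_n-q\rangle$ is at least $\|Gw_n\|^2$ and at least $f(w_n)$. Since $2-s_n\ge2\Theta$,
$$\|w_n-s_nGw_n-q\|^2\le\|w_n-q\|^2-2\Theta s_nf(w_n).$$
We also have
$$\|w_n-q\|^2=\Psi_n+\theta_n(\Psi_n-\Psi_{n-1})+\theta_n(1+\theta_n)\|x_n-x_{n-1}\|^2.$$
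Therefore (2.2) gives

$$\Psi_{n+1}-\Psi_n+2\Theta s_nf(w_n)\le\theta[\Psi_n-\Psi_{n-1}]_++2\|x_n-x_{n-1}\|^2+2\|\xi_n\|\sqrt{\Psi_{n+1}}. \tag{3.3}$$

As in [1], we drop the term containing $f$, take positive parts and sum. This yields
$$(1-\theta)\sum_{n=1}^m[\Psi_{n+1}-\Psi_n]_+\le C\Big(1+\max_{n\le m+1}\sqrt{\Psi_n}\Big).$$
Hence $\max_{n\le m+1}\Psi_n\le C(1+\max_{n\le m+1}\sqrt{\Psi_n})$ for all $m$, so $\{\Psi_n\}$ is bounded. It follows that $\sum[\Psi_{n+1}-\Psi_n]_+<\infty$ and that $\lim\Psi_n$ exists. Summing (3.3) now gives $\sum s_nf(w_n)<\infty$.

Comparing $p_n$ with $(w_n,0)$ and using (V1), we get $V(p_n)\le2f(w_n)+C\|b_n\|^2$. Thus

$$\sum s_nV(p_n)<\infty. \tag{3.4}$$

Since $\sum s_n=\infty$ and $V(p_n)$ converges, its limit is zero. By (3.2), $f(x_n)\to0$. Weak lower semicontinuity of $f$ shows that all weak sequential cluster points are fixed points. Lemma 2.2 gives the assertion.

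**4.** If $\beta_n\equiv0$, then $V(p_n)$ is nonincreasing. For $m\le n$,
$$V(p_n)\sum_{j\le n}s_j\le V(p_n)\sum_{j<m}s_j+\sum_{j\ge m}s_jV(p_j).$$
Let $n\to\infty$ and then $m\to\infty$. By (3.4), the left side tends to zero. Finally, $\frac12\|Gx_n\|^2\le f(x_n)\le V(p_n)$. $\square$

**Remark 3.1.** The gradient hypothesis cannot be removed, as a standard rotation example shows. Take $H=\mathbb C$, $k=0$, $\tau_n=1/2$, $\beta_n=0$ and $\theta_n=\theta\in(1/3,1/2)$. Put $c=(1+\theta)e^{-i\omega}-\theta e^{-2i\omega}$. For small $\omega>0$,
$$\operatorname{Re}c=1+\tfrac12(3\theta-1)\omega^2+O(\omega^4)\ge1.$$
Hence $T=(2/c-1)I$ is nonexpansive, and the divergent sequence $x_n=e^{in\omega}$ satisfies (1.2).

## 4. THE MODIFIED INERTIAL MANN'S ALGORITHM ON THE REAL LINE

In this section we find the exact bound on $\mathbb R$ for every $\theta\in(0,1)$ and deduce that Theorem 3.1 is sharp.

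Take $\Theta=\theta$. We write a point $(x,b)\in\mathbb R^2$ as $[x,z]$, where $z=x+b$. When $G=I$, the mapping $S_h$ is the linear mapping
$$A_h[x,z]=[(1-s)w,\ z-hw],\qquad w=\theta x+(1-\theta)z,\quad s=(1-\theta)h.$$
Let $u=[1,1]$, $P_j=A_h^ju=[X_j,Z_j]$ and $W_j=\theta X_j+(1-\theta)Z_j$. Then $Z_j$ and $W_j$ are the polynomials in $h$ given by $Z_0=W_0=1$ and

$$Z_{j+1}=Z_j-hW_j,\qquad W_{j+1}=\big(\theta-(1-\theta^2)h\big)W_j+(1-\theta)Z_j. \tag{4.1}$$

Call $h>0$ *admissible* if $Z_j(h)\ge-1$ for all $j$. Let $h^*(\theta)$ be the supremum of the admissible numbers.

**Lemma 4.1.** *Let $0<\theta<1$.*

1. *Given $h>0$, let $J$ be the first index with $W_J\le0$, or $J=\infty$ if there is none. Suppose that $Z_j\ge-1$ for all finite $j\le J$. Then there is a norm $N$ on $\mathbb R^2$ such that*
$$N(u)=1,\qquad N[x,z]\ge\max\{|x|,|z|\},\qquad N(A_tp)\le N(p)\quad(0\le t\le h).$$
*In particular, every $t\in(0,h]$ is admissible.*
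2. *The admissible numbers form the interval $(0,h^*]$, where $0<h^*\le2$, and $Z_j(h^*)=-1$ for some $j$. Moreover, $h^*=2$ if and only if $\theta\le1/\sqrt2$.*

*Proof.* **1.** Since $Z_1=1-h$, we have $h\le2$. It suffices to find a symmetric compact convex set $\mathcal P$ with nonempty interior such that
$$u\in\mathcal P\subset\{|x|\le1,\ |z|\le1\},\qquad A_h\mathcal P\subset\mathcal P.$$
Indeed, $A_0[x,z]=\theta[x,z]+(1-\theta)zu$, so such a set is also invariant under $A_0$. By convexity it is invariant under $A_t$ for $0\le t\le h$. Its gauge is the required norm.

If $\theta\le1/2$, take the whole square. It is invariant under $A_0$ and under
$$A_2[x,z]=[(2\theta-1)w,\ -2\theta x-(1-2\theta)z],$$
and hence under $A_h$.

Let $\theta>1/2$, so that $0<s<1$. The numbers $Z_j$ decrease up to the index $J$. Hence $|Z_j|\le1$ for $j\le J$, and $|X_j|\le1$ follows by induction. Let $\mathcal P$ be the closed convex hull of the points $\pm P_j$, $j\le J$. It has nonempty interior because $P_0$ and $P_1$ are linearly independent. If $J=\infty$, invariance is immediate.

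If $J<\infty$, we must check that $A_hP_J\in\mathcal P$. We have $X_J=(1-s)W_{J-1}>0$, and therefore
$$Z_J<W_J\le0<X_J.$$
Let $P^*$ be the point with $z=Z_J$ and $w=0$. Then $P_J$ lies between $Z_Ju$ and $P^*$. The image of the first point is $Z_JP_1\in\mathcal P$. The image of the second is $[0,Z_J]$, which lies between $Z_Ju$ and $P_J$ and so belongs to $\mathcal P$. Thus $A_hP_J\in\mathcal P$.

**2.** For $h=2$, we have $Z_1=-1$ and $W_1=2\theta^2-1$. If $\theta\le1/\sqrt2$, part 1 gives all the assertions.

Let $\theta>1/\sqrt2$. Then $Z_2(2)<-1$. On the other hand, $h=(1-\theta)/4$ is admissible. Indeed, for this $h$, the inequalities $0\le W_j\le2Z_j$ imply
$$0\le W_{j+1}\le(1+\theta)Z_j\le2Z_{j+1}.$$
By part 1 and continuity, the admissible set is $(0,h^*]$ with $0<h^*<2$.

The characteristic polynomial of $A_h$ is $\chi(r)=r^2-(1+\theta)(1-s)r+\theta(1-s)$. For $0<h\le2$, it satisfies $\chi(1)>0$, $\chi(-1)>0$ and $|\chi(0)|<1$. Its roots therefore lie in the open unit disc, and $Z_j(h)\to0$ uniformly for $h$ near $h^*$. If all $Z_j(h^*)$ exceeded $-1$, some $h>h^*$ would be admissible. This is impossible. $\square$

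**Theorem 4.2.** *Let $0\le k<1$, $0<\theta<1$ and $\tau>0$. The pair $(\theta,\tau)$ is safe for the $k$-strict pseudo-contractions of $\mathbb R$ with a fixed point if and only if*
$$\tau<\tau^*(\theta):=\tfrac12(1-k)(1-\theta)h^*(\theta).$$
*In particular, $\tau^*(\theta)=(1-k)(1-\theta)$ exactly when $\theta\le1/\sqrt2$.*

*Proof.* Let $N$ be the norm from Lemma 4.1 for $h=h^*$.

Suppose first that $\tau<\tau^*$. After a translation, $0\in\mathrm{Fix}(T)$. By (2.1), for each $w$ there is $\eta\in[0,1]$ with $Gw=\eta w$. Thus $S_{h^*}p=A_{\eta h^*}p$, with $\eta$ depending on $p$. It follows that $V=N^2$ satisfies the hypotheses of Lemma 2.3 with $h=h^*$. Moreover, $\alpha:=\inf\alpha_n>0$.

Put $z_n=x_n+b_n$ and $R=\lim N(p_n)$. Inequality (2.4) gives $|z_n|\to R$. We claim that $z_n$ converges. This is clear if $R=0$, so let $R>0$.

The linear functional $(x,b)\mapsto x+(\theta_{n+1}/\theta)b$ is a convex combination of $x$ and $x+b$. Its absolute value is therefore at most $N$. Its value at $\hat p_{n+1}$ is $z_{n+1}$. Applying it to (2.3) and (2.5), we find that $z_n>0$ implies
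$$z_{n+1}\ge\alpha_nz_n-(1-\alpha_n)N(p_n)-o(1)\ge-R+2\alpha R-o(1).$$
Since $|z_{n+1}|\to R$, this forces $z_{n+1}>0$ for large $n$. Hence the sign of $z_n$ is eventually constant, and $z_n\to\bar x$ for some $\bar x$.

By the definition of $b_n$, the point $x_n$ is a convex combination of $x_{n-1}$ and $z_n$. The weight of $x_{n-1}$ is $\theta_n/(1-\theta+\theta_n)\le\theta$. Thus
$$|x_n-\bar x|\le\theta|x_{n-1}-\bar x|+|z_n-\bar x|,$$
so $x_n\to\bar x$ and $w_n\to\bar x$.

Suppose that $G\bar x>0$, and put $v_n=x_n-x_{n-1}$. For large $n$, (2.2) gives $[v_{n+1}]_+\le\theta[v_n]_++|\xi_n|$. Hence $\sum[v_n]_+<\infty$. But
$$s_nGw_n\le\theta[v_n]_+-v_{n+1}+|\xi_n|,$$
and the right side has bounded partial sums. This contradicts $\sum s_n=\infty$. The case $G\bar x<0$ is symmetric. Therefore $\bar x\in\mathrm{Fix}(T)$.

Conversely, suppose that $\tau\ge\tau^*$. Take

$$Tx=-\frac{1+k}{1-k}x, \tag{4.2}$$

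so that $G=I$. Let $x_0=x_1=1$, $\theta_n=\theta$ and $\beta_n=0$. Choose $j$ with $Z_j(h^*)=-1$. As $\ell\to\infty$, the powers $A_0^\ell$ tend to the mapping $\Pi[x,z]=zu$. We can therefore choose integers $\ell_i$ with
$$N\big(A_0^{\ell_i}A_{h^*}^ju+u\big)\le4^{-i}\qquad(i\ge1).$$
Let the $i$th block of steps consist of $j$ steps of size $\tau^*$ followed by $\ell_i$ steps of size zero. Then (C1)–(C3) hold. All the linear mappings involved are nonexpansive for $N$. After $i$ blocks, the state is therefore within $N$-distance $1/3$ of $(-1)^iu$. So $\{x_n\}$ diverges. $\square$

Theorem 4.2 also applies, one coordinate at a time, to the two test mappings of [3].

**Corollary 4.3.** *Let $0<\theta<5/8$. The pair $(\theta,\tau)$ is safe for the $k$-strict pseudo-contractions of gradient type on $H$ with a fixed point if and only if $\tau<(1-k)(1-\theta)$.*

*Proof.* Sufficiency is Theorem 3.1. For necessity, the mapping (4.2) is of gradient type on $H$, and the divergent sequence above can be placed on any line through the origin. $\square$

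**Corollary 4.4.** *Let $0<\theta<1$. Consider the iteration*
$$w_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=w_n-a_n\nabla F(w_n),$$
*where $F:H\to\mathbb R$ is convex, has a minimizer and has an $L$-Lipschitz gradient. Weak convergence to a minimizer holds for all such $F$, all starting points, all $\theta_n\in[0,\theta]$ and all $a_n\in[0,1/L]$ with $\sum a_n=\infty$ if and only if $\theta<1/2$.*

*Proof.* Apply Corollary 4.3 with $k=0$, $T=I-\frac2L\nabla F$, $\tau_n=La_n/2$ and $\tau=1/2$. The divergent example for $\theta=1/2$ has $\beta_n=0$ and is permitted for every larger $\theta$. $\square$

**Remark 4.1.** As $\theta\to1$, the ratio of $\tau^*(\theta)$ to the bound (1.3) tends to $\kappa^*=3.04\ldots$. To see this, put $h=\kappa(1-\theta)$ with $\kappa>1/4$. Then (4.1) is a consistent one-step scheme, with mesh $1-\theta$, for
$$Z'=-\kappa W,\qquad W'=Z-W,\qquad Z(0)=W(0)=1.$$
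The first zero of $W$ is simple and occurs at $t_\kappa=(\pi-\tan^{-1}2\omega)/\omega$, where $\omega=\sqrt{\kappa-1/4}$. Hence $Z_J\to Z(t_\kappa)=-\sqrt\kappa\,e^{-t_\kappa/2}$. This limit is strictly decreasing in $\kappa$. By Lemma 4.1, $h^*(\theta)/(1-\theta)$ tends to the root $\kappa^*$ of $\ln\kappa=t_\kappa$. The limiting calculation is the classical one for a damped oscillator with variable stiffness; compare [13].

## 5. EXAMPLES

In this section we compare the bounds and give three examples.

TABLE 1. Bounds for $\tau/(1-k)$.

| $\theta$ | Bound (1.3) | Gradient type, exact | Real line, exact |
|---|---|---|---|
| $1/4$ | $9/14$ | $3/4$ | $3/4$ |
| $1/3$ | $1/2$ | $2/3$ | $2/3$ |
| $1/2$ | $1/4$ | $1/2$ | $1/2$ |
| $3/5$ | $1/7$ | $2/5$ | $2/5$ |
| $7/10$ | $9/128$ | not determined | $3/10$ |

The first example shows that [3, Theorem 3.1] fails as stated. It uses the first coordinate of the mapping in [3, Example 5.2].

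**Example 5.1.** Let $Tx=-2\tan^{-1}x$ on $\mathbb R$. Its difference quotients lie in $[-2,0]$, so it is $\frac13$-strict pseudo-contractive. Its only fixed point is $0$. Take $x_0=x_1=1$, $\beta_n=0$, $\tau_n=0.65$, $\theta_1=0$ and $\theta_n=\theta=0.1$ for $n\ge2$.

In the notation of [3], $\mu\gamma_n=0.35>k$. Condition (D1) there holds with $\delta=1$ and $\sigma=0.01$, since
$$\delta>\frac{\theta^2(1+\theta)+\theta\sigma}{1-\theta^2},\qquad \frac{\delta-\theta[\theta(1+\theta)+\theta\delta+\sigma]}{\delta[1+\theta(1+\theta)+\theta\delta+\sigma]}=\frac{0.978}{1.22}>0.65.$$

The iteration is $x_{n+1}=-\psi(w_n)$, where $\psi(t)=1.3\tan^{-1}t-0.35t$. This function is odd and strictly increasing on $[0,1.2]$, and $\psi(1.2)<1$. By induction, the $x_n$ alternate in sign and $0<|x_n|\le1$. Thus the boundedness assumption of [3] holds as well.

For $n\ge2$, we have $|x_{n+1}|\ge\psi(1.1|x_n|)$. Since $1.1\,\psi'(0)=1.045>1$, the sequence cannot tend to $0$. The gap in [3] is in its inequality (3.4), where the factor $\mu\gamma_n-k$ is replaced by $\mu\gamma_n$.

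The next example shows that monotone inertia, steps bounded away from zero and bounded iterates together do not allow any bound larger than $\tau^*(\theta)$.

**Example 5.2.** Let $0<\theta<1$ and $\tau>\tau^*(\theta)$. Take the mapping (4.2), with $x_1=1$, $\beta_n=0$, $\theta_1=0$ and $\theta_n=\theta$ for $n\ge2$. *There is a periodic sequence $\tau_n\in(0,\tau)$ for which $\{x_n\}$ is bounded and divergent.*

*Proof.* Put $h=2\tau/((1-k)(1-\theta))>h^*$, and choose $j$ with $Z_j(h)<-1$. By taking $\ell$ large and then $\varepsilon\in(0,h)$ small, we can make
$$M(t)=A_\varepsilon^\ell A_t^j$$
as close as we wish to $\Pi A_t^j$, uniformly for $t\in[0,h]$. The latter matrix has determinant $0$ and trace $Z_j(t)$, and it sends $u$ to $Z_j(t)u$.

Thus $\det(I+M(t))$ is positive at $t=0$ and negative at $t=h$. For some $t\in(0,h)$, the matrix $M(t)$ has eigenvalue $-1$. Its other eigenvalue is close to $0$, so $Z_j(t)$ is close to $-1$ and $M(t)u$ is close to $-u$. In particular, $u$ is not an eigenvector for the small eigenvalue. Hence $(-1)^iM(t)^iu$ has a nonzero limit. Repeating $j$ steps with $h_n=t$ and $\ell$ steps with $h_n=\varepsilon$ gives the required sequence. $\square$

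The last example shows that the worst mappings of gradient type are not always one-dimensional. In particular, $5/8$ cannot be replaced by $1/\sqrt2$ in Theorem 3.1.

**Example 5.3.** *There is $\eta>0$ with the following property. For every $k\in[0,1)$ and every $\theta$ with $|\theta-1/\sqrt2|\le\eta$, some $k$-strict pseudo-contraction of gradient type on $\mathbb R^7$ has a fixed point and a nonconstant periodic orbit of (1.2). The parameters satisfy $\theta_n=\theta$, $\beta_n=0$ and (C2) with $\tau=(1-\eta)(1-k)(1-\theta)$.*

*Proof.* Let $e_0,\dots,e_5,e_*$ be an orthonormal basis, with numerical indices taken modulo $6$. Let $\varepsilon=1/20$, let $M$ be large, and put
$$\begin{aligned}c_i&=3e_i+2e_{i+3}-e_{i+5},\\ g_i&=e_i-e_{i+1}-\varepsilon c_i+2(-1)^iMe_*,&\quad g_i'&=\varepsilon c_i+(-1)^iMe_*,\\ y_i&=e_i+e_{i+1}+g_i',& y_i'&=e_i+e_{i+1}.\end{aligned}$$
Consider the twelve affine functions

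$$y\mapsto\tfrac32M^2+\langle g_i,y-y_i\rangle,\qquad y\mapsto\langle g_i',y-y_i'\rangle. \tag{5.1}$$

We claim that each is strictly larger than the other eleven at its own base point, $y_i$ or $y_i'$.

For $j-i=0,\dots,5$, the values of $\langle c_i,y_j'\rangle$ are $3,0,2,2,-1,2$. Hence $\langle g_i',y_j'-y_i'\rangle\le-\varepsilon$ for $j\ne i$. For $j-i\in\{2,4\}$, expansion gives
$$\langle g_i,y_j-y_i\rangle=-\varepsilon+16\varepsilon^2<0.$$
For $j-i$ odd, this inner product is $-4M^2+O(1)$. Finally, for all $i,j$,
$$\langle g_i,y_j'-y_i\rangle=-2M^2+O(1),\qquad \langle g_i',y_j-y_i'\rangle\le M^2+O(1).$$
The claim follows for large $M$, which we now fix. It remains true if the base points are moved slightly while the slopes and base values are kept.

Take $\Theta=\theta$ and $z_n=x_n+b_n$. With $\theta_n=\theta$ and $\beta_n=0$, the algorithm reads

$$z_{n+1}=z_n-h_nGw_n,\qquad b_{n+1}=\theta(b_n-h_nGw_n),\qquad w_n=z_n-\theta b_n. \tag{5.2}$$

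Use blocks consisting of two steps with $h_n=h$ followed by $\ell$ steps with $h_n=0$. For the moment, replace $Gw_n$ at the two active steps of block $i$ by $g_i$ and $g_i'$. We have $\sum_i(g_i+g_i')=0$ and $\theta<1$. The resulting linear recursion therefore has a unique solution with a period of six blocks and with $z=2e_0+3Me_*$ at the start of block $0$.

Let $(\theta,h,\ell)\to(1/\sqrt2,2,\infty)$. At the start of block $i$, the vector $b$ tends to $0$ and $z$ tends to
$$2e_i+3(-1)^iMe_*=y_i+g_i.$$
This is also the limit of the first active point $w_n$. The second active point tends to
$$(y_i+g_i)-2g_i+2\big(1/\sqrt2\big)^2g_i=y_i=y_i'+g_i'.$$

Now take $\eta$ small, $|\theta-1/\sqrt2|\le\eta$, $h=2(1-\eta)$ and $\ell$ large. The active points are $\tilde y_i+g_i$ and $\tilde y_i'+g_i'$, where $\tilde y_i$ and $\tilde y_i'$ are close to $y_i$ and $y_i'$. Let $\phi$ be the maximum of the functions (5.1) with these new base points. Then $g_i\in\partial\phi(\tilde y_i)$ and $g_i'\in\partial\phi(\tilde y_i')$. Since the twelve slopes sum to zero, the polyhedral function $\phi$ is bounded below and so has a minimizer.

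Define $f$ from $\phi$ as in Lemma 2.1, and set $T=I-\frac2{1-k}\nabla f$. This is a $k$-strict pseudo-contraction of gradient type with a fixed point. By Lemma 2.1, $G=\nabla f$ takes the prescribed value at every active point. Thus the nonconstant periodic solution satisfies (5.2), and it is an orbit of (1.2) for suitable $x_0,x_1$. $\square$

## 6. CONCLUSIONS

Under (C1)–(C3), we found the exact step size bound for the modified inertial Mann's algorithm in two settings. For $k$-strict pseudo-contractions of gradient type and $0<\theta<5/8$, it is $(1-k)(1-\theta)$. On the real line, it is $\frac12(1-k)(1-\theta)h^*(\theta)$ for every $\theta\in(0,1)$. Neither result needs monotone inertia, a positive lower bound on the steps, or a boundedness hypothesis. Example 5.2 shows that adding all three does not raise these bounds.

We have not determined the exact bound for mappings of gradient type when $\theta\ge5/8$. It is at most $\tau^*(\theta)$, and by Example 5.3 it is strictly smaller in $\mathbb R^7$ when $\theta$ is equal to or slightly below $1/\sqrt2$.
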